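# The Exact Worst-Case Convergence Rate of the EM Algorithm for Gaussian Mixtures and Its Critical Overlap

Claude

*Autonomous unpublished manuscript*

**The expectation-maximization (EM) algorithm for a gaussian mixture is commonly thought to be slow only when the components overlap heavily. This article determines, at every level of overlap, the exact worst-case value of its large-sample local convergence rate at the true parameter. The worst case is taken over all numbers of components, dimensions, weights, means, and covariances. Overlap is measured by the largest fraction of a component's mass that lies under the rest of the mixture. The answer is a variational formula with a phase transition. At an overlap ω below a critical value ω_c, the worst-case gap between the rate and one is of order (ω_c − ω)². From ω_c on, EM can be arbitrarily slow, even if every two components are nearly mutually singular. The critical overlap is 2√2 − 2 when only the weights are estimated, about 0.440 when only the means are estimated, and between 0.112 and 0.204 when all parameters are estimated. The transition requires many components: when their number is fixed, the rate stays bounded away from one at every overlap level below one, uniformly in the dimension.**

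## 1 Introduction

The local convergence rate of the EM algorithm equals the largest fraction of information lost by not observing the missing data (Dempster, Laird, & Rubin, 1977). In a mixture, the missing data are the labels, so it is natural to expect the rate to be governed by the overlap of the components (Redner & Walker, 1984; Xu & Jordan, 1996).

Ma, Xu, and Jordan (2000) made this expectation into a theorem. They introduced an average overlap $e(\Theta)$ and showed that the large-sample rate is $o(e^{0.5-\varepsilon}(\Theta))$ as the overlap vanishes. The number of components and the dimension are fixed in their analysis, and three conditions regulate the weights, the covariance eigenvalues, and the distances between the means. Ma and Xu (2005) treated a class of exponential families, and Ma and Fu (2005) studied convergence to the correct solution in the same limit.

Later work has provided finite-sample guarantees and explicit basins of attraction. These results assume sufficiently separated means, together with spherical components (Balakrishnan, Wainwright, & Yu, 2017; Zhao, Li, & Sun, 2020; Kwon & Caramanis, 2020; Segol & Nadler, 2021) or a common covariance (Bing, Kong, & Li, 2025). At the opposite extreme, EM is slow when components coincide (Dwivedi et al., 2020), and crowded mixtures can be almost unidentifiable (Moitra & Valiant, 2010; Regev & Vijayaraghavan, 2017). For spherical components with random centers, Romanov, Bendory, and Ordentlich (2022) found that the sample complexity changes character where the labels cease to be decodable.

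These results leave open the question that motivated the overlap theory: how slow can EM be at a given overlap, and what makes it slow? In particular, suppose that most samples from every component can be recognized as belonging to it. Is that enough to keep the rate away from one?

In this article, we compute the worst-case rate exactly, with no regularity conditions. The answer to the last question is no. EM can be arbitrarily slow although more than 79% of the samples from each component give posterior probability above one-half to their own label. The cause is a cascade of cancellations: a perturbation of one component is hidden by perturbations of the tails of many others, whose cores are hidden in turn by a further generation. We prove that no mechanism produces a worse rate. The extremal mixtures have unequal weights and covariances, and the number of components and the dimension grow without bound.

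Section 2 expresses the rate through information matrices. Section 3 states the theorems. Section 4 contains the lemmas, including the construction of the cascade, and section 5 proves the theorems. We conclude in section 6.

## 2 The EM Algorithm and the Information Matrices

We consider the mixture

$$P(x|\Theta)=\sum_{i=1}^K\alpha_i p_i(x),\qquad \alpha_i>0,\quad \sum_{i=1}^K\alpha_i=1, \tag{2.1}$$

where $K\ge2$ and $p_i$ is the gaussian density on $\mathbb R^d$ with mean $m_i$ and positive definite covariance $\Sigma_i$. Let $X$ be a sample, $Z$ its label, and $h_i(x)=\alpha_ip_i(x)/P(x|\Theta)$ the posterior probabilities.

An EM step replaces $\alpha_i$ by the sample average of $h_i$, and $m_i,\Sigma_i$ by the $h_i$-weighted sample mean and covariance. We treat three versions together. *Weight EM* updates only the $\alpha_i$, *mean EM* updates only the $m_i$, and *full EM* updates all parameters. Parameters that are not updated are held at their true values.

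In the large-sample limit, sample averages become expectations, and the true parameter $\Theta$ is a fixed point. The *asymptotic convergence rate* $r(\Theta)$ is the spectral radius of the Jacobian of the EM map there. By Dempster et al. (1977), this Jacobian is

$$\mathcal I_c^{-1}(\mathcal I_c-\mathcal I_o), \tag{2.2}$$

where $\mathcal I_c$ and $\mathcal I_o$ are the Fisher information matrices of $(Z,X)$ and of $X$. When $r$ is near one, reducing the error in the slowest direction by a fixed factor takes order $1/(1-r)$ iterations.

Write $z=\Sigma_i^{-1/2}(x-m_i)$. We call $q_i(x)$ an *admissible score* for component $i$ if it is a constant (weight EM), a linear form in $z$ (mean EM), or a polynomial of degree at most two in $z$ (full EM).

**Lemma 1.** *Let $Q=q_Z(X)$, where $q_1,\dots,q_K$ range over admissible scores that are not all zero. Then*

$$r(\Theta)=\max_Q\frac{\mathbb E\operatorname{Var}(Q|X)}{\mathbb EQ^2}
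=1-\min_Q\frac{\int(\sum_i\alpha_iq_ip_i)^2/P\,dx}{\sum_i\alpha_i\int q_i^2p_i\,dx}. \tag{2.3}$$

**Proof.** The derivative of $\log(\alpha_Zp_Z(X))$ along a tangent vector $v$ is such a $Q$, and every such $Q$ with $\mathbb EQ=0$ arises in this way. The corresponding derivative of $\log P(X|\Theta)$ is $\mathbb E(Q|X)$. Hence $v^T\mathcal I_cv=\mathbb EQ^2$ and $v^T(\mathcal I_c-\mathcal I_o)v=\mathbb E\operatorname{Var}(Q|X)$, and equation 2.2 gives the claim under the constraint $\mathbb EQ=0$. For mean EM, the constraint is automatic. In the other versions, centering $Q$ preserves admissibility and $\operatorname{Var}(Q|X)$ and does not increase $\mathbb EQ^2$. So the constraint can be dropped. ∎

## 3 The Main Theorems

We measure overlap by the fraction of a weighted component that lies under the rest of the mixture:

$$\Omega_i(\Theta)=\frac1{\alpha_i}\int\min\Big\{\alpha_ip_i,\sum_{j\ne i}\alpha_jp_j\Big\}dx,\qquad \Omega(\Theta)=\max_i\Omega_i(\Theta)\le 1. \tag{3.1}$$

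This is a weighted form of the overlapping coefficient (Inman & Bradley, 1989). The quantity $\alpha_i\Omega_i=\mathbb E\min\{h_i,1-h_i\}$ is the Bayes error in deciding whether $Z=i$.

The measure of Ma et al. (2000) is $e(\Theta)=\max_ie_{ii}$, where $e_{ii}=\mathbb E[h_i(1-h_i)]$. Therefore

$$e_{ii}\le\alpha_i\Omega_i\le2e_{ii}. \tag{3.2}$$

Dividing by $\alpha_i$ makes mixtures with different numbers of components comparable.

Let $\phi$ be the standard gaussian density in any dimension, and let $z\sim\phi$. For a given version of EM, let $\mathcal Q$ be the set of admissible scores $q(z)$, in any number of variables, with $\mathbb Eq^2=1$. Let $q^\downarrow$ be the nonincreasing function on $(0,1)$ that has the same distribution as $|q(z)|$. We put

$$\tau_q(a)=\int_0^aq^\downarrow(t)^2dt,\qquad \mu_q(a)=\int_a^1q^\downarrow(t)\,dt.$$

Thus $\tau_q(a)$ is the energy of $q$ on its tail of probability $a$, and $\mu_q(a)$ is its absolute mass on the remaining core. For $0<\omega<1$, define

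$$f(q,a,\kappa,c)=(1+\kappa)\tau_q(a)+\Big(1+\frac1\kappa\Big)c^2(\omega-a)+\int_a^1(q^\downarrow-c)_+^2\,dt,$$

$$R(\omega)=\inf_{\kappa>0}\ \sup_{q\in\mathcal Q,\ 0<a<\omega}\ \min_{c\ge0}\ f(q,a,\kappa,c). \tag{3.3}$$

**Theorem 1.** *For each of the three versions of EM and every $0<\omega<1$,*

$$\sup\{r(\Theta):\Omega(\Theta)\le\omega\}=R(\omega), \tag{3.4}$$

*where the supremum is over all gaussian mixtures, with any $K$ and $d$. For every $\eta>0$, the supremum is unchanged if we require that all covariances be diagonal and that every two densities $p_i,p_j$ be at total variation distance greater than $1-\eta$.*

For weight EM, $q^\downarrow\equiv1$. For mean EM, $q^\downarrow(t)=\Phi^{-1}(1-t/2)$, where $\Phi$ is the standard normal distribution function. In these two cases, the appendix reduces equation 3.3 to

$$R(\omega)=\max_{0\le a\le\omega}\ \inf_{c\ge0}\Big\{\big(\sqrt{\tau_q(a)}+c\sqrt{\omega-a}\big)^2+\int_a^1(q^\downarrow-c)_+^2dt\Big\}. \tag{3.5}$$

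We next define the *critical overlap*

$$\omega_c=\inf_{q\in\mathcal Q,\ 0<a<1}\Big\{a+\frac{\mu_q(a)^2}{\tau_q(a)}\Big\}. \tag{3.6}$$

**Theorem 2.** *The function $R$ has the following properties.*

*(i) There is an absolute constant $C$ such that for $0<\omega<1$,*

$$\tfrac1{36}(\omega_c-\omega)_+^2\le1-R(\omega)\le C(\omega_c-\omega)_+^2. \tag{3.7}$$

*In particular, $R(\omega)=1$ if and only if $\omega\ge\omega_c$.*

*(ii) For weight EM, $\omega_c=2\sqrt2-2$. For mean EM,*

$$\omega_c=\min_{t>0}\Big\{2\Phi(-t)+\frac{(1-e^{-t^2/2})^2}{\pi(\Phi(-t)+t\phi(t))}\Big\}\approx0.440.$$

*For full EM, $0.112<\omega_c<0.204$.*

*(iii) As $\omega\to0$, $R(\omega)$ is asymptotic to $2\omega$ for weight EM, to $4\omega\log(1/\omega)$ for mean EM, and to $4\omega\log^2(1/\omega)$ for full EM.*

Part (iii) and equation 3.2 give $r=O(e\log^2(1/e))$ whenever the weights are bounded below. This sharpens the rate of Ma et al. (2000) and needs no condition on the means or covariances.

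Part (i) describes a phenomenon that the small-overlap limit cannot reveal. Among mixtures with $\Omega\le0.204$, weight EM and mean EM have rates uniformly below one, while full EM can be arbitrarily slow.

The theorems also have a meaning independent of any algorithm. By equation 2.2, $1-R(\omega)$ is the largest constant for which $\mathcal I_o\succeq(1-R(\omega))\mathcal I_c$ holds whenever $\Omega\le\omega$. Below $\omega_c$, an unlabeled sample therefore carries a fixed fraction of the information of a labeled one, in every parameter direction. From $\omega_c$ on, no such fraction exists.

The last theorem shows that the transition cannot occur with boundedly many components.

**Theorem 3.** *For every $K\ge2$ and $\omega<1$, there is $\gamma(K,\omega)>0$ such that $r(\Theta)\le1-\gamma(K,\omega)$ for all three versions of EM and every $K$-component gaussian mixture with $\Omega(\Theta)\le\omega$, in any dimension.*

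Quantitative identifiability bounds are known for fixed $K$, fixed $d$, and parameters in a compact set (Nguyen, Le, Rinaldo, & Ho, 2026). Theorem 3 is only qualitative, but it places no restriction on the dimension, the weights, or the scales.

Equation 3.6 has a simple interpretation, which guides the proof. Suppose that a component lends a tail of mass $a$ to the cancellation of other components. To cancel its own core, it borrows foreign mass $b$ carrying scores $\pm s$, which requires $sb=\mu_q(a)$. It then lends energy $\tau_q(a)$ and borrows energy $s^2b$. The exchange can continue through arbitrarily many generations without growth of energy if $s^2b\le\tau_q(a)$, that is, if $b\ge\mu_q(a)^2/\tau_q(a)$. The overlap spent is $a+b$. The main work is to show that gaussian densities can carry out this exchange with arbitrarily little waste.

## 4 Lemmas

Throughout this section, we fix a version of EM, $\omega\in(0,1)$, and $\eta>0$. For a nonnegative function $\nu$ and a set $A$, we write $\nu(A)=\int_A\nu$.

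**Definition 1.** A *term* is a pair $(\nu,q)$ consisting of an integrable function $\nu\ge0$ and a score $q$ with $\int q^2\nu<\infty$. A finite family of terms has *energy* and *information*

$$W=\sum_i\int q_i^2\nu_i,\qquad I=\int\frac{(\sum_iq_i\nu_i)^2}{\sum_i\nu_i}, \tag{4.1}$$

where $0/0=0$. Splitting a term into pieces with the same score changes neither quantity.

**Lemma 2.**

*(i) $I\le W$, and $I$ is subadditive under unions of families.*

*(ii) Adding $\delta_i$ to each $q_i$ changes $\sqrt I$ by at most $(\sum_i\int\delta_i^2\nu_i)^{1/2}$.*

*(iii) $I$ is continuous under $L^1$ perturbations of those $\nu_i$ whose scores are constant.*

**Proof.** Part (i) follows pointwise from the Cauchy-Schwarz inequality. Part (ii) holds because $\sqrt I$ is a seminorm of the scores that is bounded by $\sqrt W$. For part (iii), pass to a subsequence that converges almost everywhere. The integrand in equation 4.1 then converges almost everywhere and is dominated by $\sum_iq_i^2\nu_i$, which converges in $L^1$. The generalized dominated convergence theorem applies. ∎

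We build the cascade one generation at a time. Mass that a later generation will supply is represented temporarily by placeholders.

**Definition 2.** A *design* is a finite family of terms in which each $\nu_i$ is a positive multiple of a gaussian density with diagonal covariance. Each term is marked either as a *component*, with an admissible score, or as a *placeholder*, with a constant score. The total energies of the two kinds are $W_c$ and $W_p$.

The design is *valid* if the normalized densities of every two components are at total variation distance greater than $1-\eta$, and every component $i$ satisfies

$$\int\min\Big\{\nu_i,\sum_{i'\ne i}\nu_{i'}\Big\}<\omega\int\nu_i. \tag{4.2}$$

The sum includes the placeholders. No overlap condition is imposed on the placeholders themselves.

**Definition 3.** A *pattern* consists of a score $q\in\mathcal Q$ on some $\mathbb R^k$, a nonempty open set $B\subset\mathbb R^k$, a measurable function $u\ge0$ that vanishes on $B$, and a number $s\ge0$, such that $\phi(B)+\int u\phi\le\omega$. We associate with it the numbers

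$$\tau=\int_Bq^2\phi>0,\qquad \sigma=s^2\int u\phi,\qquad \iota=\int_{B^c}\frac{(|q|-su)^2}{1+u}\,\phi. \tag{4.3}$$

Here $\tau$ is the energy lent and $\sigma$ is the energy borrowed. The number $\iota$ is the information left in the core, that is, the information of the three terms $(\phi1_{B^c},q)$ and $(u\phi1_{\{\pm q>0\}},\mp s)$.

**Lemma 3.** *If $\rho<R(\omega)$, there is a probability distribution on finitely many patterns whose averages satisfy $\bar\sigma<\bar\tau$ and $\bar\iota<1-\rho$.*

**Proof.** Fix $\rho'\in(\rho,R(\omega))$. We first show that for every $\kappa>0$, some pattern satisfies

$$1-\iota+\kappa(\tau-\sigma)>\rho'. \tag{4.4}$$

Choose $q$ and $a\in(0,\omega)$ with $\min_cf(q,a,\kappa,c)>\rho'$, and put $b=\omega-a$. Let $B=\{|q|>q^\downarrow(a)\}$, or an open half-space of probability $a$ if $q$ is constant. Then $\phi(B)=a$ and $\tau=\tau_q(a)$.

The derivative of $f$ in $c$ is negative at $c=0$, so the minimizer $c$ is positive and satisfies

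$$\int_{B^c}(|q|-c)_+\phi=(1+1/\kappa)cb.$$

Set $s=c/\kappa$ and $u=1_{B^c}(|q|-c)_+/(c+s)$. Then $\int u\phi=b$, so we have a pattern, and $\kappa\sigma=c^2b/\kappa$. Where $u>0$, we have $|q|-su=c(1+u)$. Hence

$$\iota=\int_{B^c}\min(|q|,c)^2\phi+c^2b.$$

Integrating the identity $q^2=\min(|q|,c)^2+2c(|q|-c)_++(|q|-c)_+^2$ over $B^c$ gives

$$1-\tau=\iota-c^2b+2(1+1/\kappa)c^2b+\int_a^1(q^\downarrow-c)_+^2dt.$$

Substitution yields $f=1-\iota+\kappa(\tau-\sigma)$, which proves equation 4.4.

Now consider the points $(x,y)=(\tau-\sigma,1-\iota)$ of all patterns. If the lemma were false, their convex hull would miss the open quadrant $\{x>0,\ y>\rho\}$. A separating line would give $\lambda_1,\lambda_2\ge0$, not both zero, with $\lambda_1x+\lambda_2y\le\lambda_2\rho$ for all patterns. A pattern with $u=0$ has $x>0$, so $\lambda_2>0$, and we may take $\lambda_2=1$. Since $x\le1$, the choice $\kappa=\lambda_1+\rho'-\rho$ gives $y+\kappa x\le\rho'$ for all patterns. This contradicts equation 4.4. ∎

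The next lemma replaces all placeholders by genuine components. It adapts an idea from sparse signal detection (Ingster, 1997; Donoho & Jin, 2004): one unusual coordinate among $n$ gaussian coordinates cannot be detected if it stays within a fixed fraction, less than one, of $\sqrt{2\log n}$ standard deviations.

**Lemma 4.** *Consider a valid design with placeholders $(\lambda_lg_l,v_l)$, $l=1,\dots,J$, where each $g_l$ is a probability density. Assign a pattern $(q_l,B_l,u_l,s_l)$ to each placeholder. For every $\varepsilon>0$, there is a valid design, in a higher dimension, such that*

$$\Big|W_c'-W_c-\sum_l\frac{\lambda_lv_l^2}{\tau_l}\Big|<\varepsilon,\qquad
\Big|W_p'-\sum_l\frac{\lambda_lv_l^2}{\tau_l}\sigma_l\Big|<\varepsilon, \tag{4.5}$$

$$I'<I+\sum_l\frac{\lambda_lv_l^2}{\tau_l}\iota_l+\varepsilon. \tag{4.6}$$

*If every $u_l$ is zero, the new design has no placeholders.*

**Proof.** *Step 1: Discretization.* For each $l$, choose finitely many disjoint closed balls $C_{lm}\subset B_l$, with centers $z_{lm}$ and radii $\zeta_{lm}$. Put

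$$a_l=\sum_m\phi(C_{lm}),\qquad \tau_l'=\sum_m\phi(C_{lm})q_l(z_{lm})^2.$$

By the Vitali covering theorem, applied with small radii, we can make each of

$$\int_{B_l\setminus\bigcup_mC_{lm}}q_l^2\phi,\qquad \sum_m\int_{C_{lm}}(q_l-q_l(z_{lm}))^2\phi,\qquad |\tau_l'-\tau_l| \tag{4.7}$$

as small as we wish. Define $\pi_l(m)=\phi(C_{lm})/a_l$ and $\beta_l(m)=\sqrt{a_l/\tau_l'}\,q_l(z_{lm})$. Then

$$\sum_m\pi_l(m)=\sum_m\pi_l(m)\beta_l(m)^2=1. \tag{4.8}$$

Let $U_{lm}$ be the concentric closed ball of radius $(1+\delta)\zeta_{lm}$. For small $\delta>0$, the balls belonging to each $l$ are still disjoint and contained in $B_l$.

Next, approximate $u_l\phi1_{\{\pm q_l>0\}}$ in $L^1$ by a finite positive combination $\psi_l^\pm$ of spherical gaussian densities with the same total mass. We use the empty combination if this mass is zero. Put $\psi_l=\psi_l^++\psi_l^-$.

By lemma 2(iii), the information $\iota_l'$ of the terms $(\phi1_{B_l^c},q_l)$ and $(\psi_l^\pm,\mp s_l)$ can be made as close to $\iota_l$ as we wish. Since $u_l$ vanishes on $B_l$, our choices of $\delta$ and $\psi_l^\pm$ also allow us to make

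$$\xi=\max_{l,m}\frac{\phi(U_{lm}\setminus C_{lm})+\psi_l(U_{lm})}{\phi(C_{lm})} \tag{4.9}$$

as small as we wish. All these choices are now fixed, and asymptotic notation refers to an integer $n\to\infty$.

*Step 2: The new design.* Let $G_{lm}$ be the spherical gaussian density with mean $z_{lm}$ and variance $(1+\delta)\zeta_{lm}^2/(2\log n)$ in each coordinate. If $q_l$ has $k$ variables, then

$$G_{lm}(U_{lm}^c)=\Pr\{\chi_k^2>2(1+\delta)\log n\}=o(1/n),\qquad
\sup_{C_{lm}}\frac1{G_{lm}}=O(n^{1/(1+\delta)})=o(n). \tag{4.10}$$

To the old variable $x$, append $n$ blocks of new variables for each placeholder. We index the $Jn$ blocks by $j$. A block belonging to placeholder $l$ inherits its data, so that $q_j=q_l$, $G_{jm}=G_{lm}$, and so on. Its variable $y_j$ ranges over the domain of $q_j$.

A *word* $w$ on a set of blocks selects one ball $w_j$ in each block of that set. Taking products over the set, write

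$$\pi(w)=\prod_j\pi_j(w_j),\quad \beta(w)=\prod_j\beta_j(w_j),\quad G_w=\prod_jG_{jw_j}(y_j),\quad U_w=\prod_jU_{jw_j}.$$

A word on all blocks is *full*. For a block $j$ and a word $w$ on all the other blocks, put

$$H_{jw}=\frac{\lambda_j\pi(w)}{na_j}\,g_j(x)\,G_w,\qquad A_{jw}=v_j\sqrt{a_j/\tau_j'}\;\beta(w).$$

The new design has three kinds of terms.

1. For each old component $(\nu_i,q_i)$ and each full word $w$, it has the component $(\pi(w)\nu_i(x)G_w,\ \beta(w)q_i(x))$, which we call a *copy*.
2. For each pair $(j,w)$, it has the *new component* $(H_{jw}\phi(y_j),\ A_{jw}q_j(y_j))$.
3. For each pair $(j,w)$, it has as placeholders the gaussian summands of $(H_{jw}\psi_j^\pm(y_j),\ \mp A_{jw}s_j)$.

All covariances are diagonal, and all component scores are admissible. By equation 4.8,

$$\sum_wA_{jw}^2\int H_{jw}=\frac{\lambda_jv_j^2}{n\tau_j'}. \tag{4.11}$$

Therefore $W_c'=W_c+\sum_l\lambda_lv_l^2/\tau_l'$ and $W_p'=\sum_l\lambda_lv_l^2\sigma_l/\tau_l'$. This gives equation 4.5.

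*Step 3: The information.* Split each new component according to whether $y_j$ lies in $B_j^c$, in one of the balls $C_{jm}$, or in the rest of $B_j$. By subadditivity, we may bound the information of groups of pieces separately.

Group each piece on $B_j^c$ with the placeholders having the same $(j,w)$. By equation 4.11, these groups contribute $\sum_l\lambda_lv_l^2\iota_l'/\tau_l'$ in total. The pieces on the rest of $B_j$ contribute at most their energy, which is small by equations 4.7 and 4.11.

The copies and the pieces on the balls remain. On $C_{jm}$, replace $q_j$ by $q_j(z_{jm})$. By lemma 2(ii) and equations 4.7 and 4.11, this changes the square root of their joint information by an arbitrarily small amount, uniformly in $n$.

Fix a full word $w$, and let $w_{-j}$ be the word obtained by omitting block $j$. After the replacement, the piece of the new component $(j,w_{-j})$ on $C_{jw_j}$ is exactly

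$$\Big(\pi(w)G_w\,\lambda_jg_j(x)\,\frac{Y_j}n,\ \ \beta(w)v_j\Big),\qquad
Y_j=\frac{\phi(y_j)1_{C_{jw_j}}(y_j)}{\phi(C_{jw_j})\,G_{jw_j}(y_j)}. \tag{4.12}$$

Let *group $w$* consist of these pieces, for all $j$, and the copies with word $w$.

Under $G_w$, the $Y_j$ are independent and nonnegative with mean one. By equation 4.10, they are bounded by $o(n)$. Hence the average $S_l$ of the $n$ variables belonging to placeholder $l$ satisfies

$$\mathbb E_{G_w}(S_l-1)^2=o(1),\quad\text{uniformly in }w. \tag{4.13}$$

Let $I(S)$ be the information of the old design when the mass of each placeholder $l$ is multiplied by $S_l$. By equation 4.12, the information of group $w$ equals

$$\pi(w)\beta(w)^2\,\mathbb E_{G_w}I(S).$$

By lemma 2, $I(S)$ is continuous in $S$ and is at most $W_c+\sum_lS_l\lambda_lv_l^2$. Equation 4.13 therefore gives $\mathbb E_{G_w}I(S)=I+o(1)$, uniformly in $w$. Since $\sum_w\pi(w)\beta(w)^2=1$, these groups contribute $I+o(1)$ in total. This proves equation 4.6.

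*Step 4: Validity.* Let $\Gamma_j=\sum_m\pi_j(m)G_{jm}$. By equation 4.10, $\Gamma_j(U_{jm})=\pi_j(m)(1+o(1/n))$, and $\Gamma_j$ has mass $o(1/n)$ outside $\bigcup_mU_{jm}$. Multiplying over at most $Jn$ blocks, we obtain, uniformly over words on any set of blocks,

$$G_w(U_w)=1-o(1),\qquad \sum_{w'\ne w}\pi(w')G_{w'}(U_w)=o(\pi(w)). \tag{4.14}$$

Note that the $\pi_j(m)$ are bounded below independently of $n$, and that $\phi+\psi_j$ has mass at most 2. We use the elementary bound

$$\int\min\{\nu,\nu'+\nu''\}\le\nu(A^c)+\int\min\{\nu,\nu'\}+\nu''(A). \tag{4.15}$$

First let $\nu$ be the copy $(i,w)$. Take $A=\{y\in U_w\}$, let $\nu'$ be the rest of group $w$, and let $\nu''$ be everything else. The first term on the right of equation 4.15 is $o(\pi(w))$. By equations 4.12 and 4.13, the second is $\pi(w)$ times the old left side of equation 4.2, plus $o(\pi(w))$.

For the third term, the copies with other words contribute $o(\pi(w))$ by equation 4.14. For each $j$, the terms indexed by $(j,w')$ with $w'\ne w_{-j}$ together contribute $o(\pi(w)/n)$. The remaining parts of the terms indexed by $(j,w_{-j})$ contribute at most $\xi\lambda_j\pi(w)/n$ by equation 4.9. Thus

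$$\nu''(A)\le\pi(w)\Big(\xi\sum_l\lambda_l+o(1)\Big).$$

The copy has mass $\pi(w)\int\nu_i$, and the finitely many old inequalities were strict. So all copies satisfy equation 4.2 if $\xi$ was chosen small enough and $n$ is large.

Now let $\nu$ be the new component $(j,w)$, whose mass is $M=\lambda_j\pi(w)/(na_j)$. Take

$$A=\Big\{y_{-j}\in U_w,\ y_j\notin\bigcup_mU_{jm}\Big\},$$

let $\nu'$ be the sum of its own placeholders, and let $\nu''$ be everything else. Then $\nu(A^c)\le M(\phi(\bigcup_mU_{jm})+o(1))$ and $\int\nu'=M\int u_j\phi$.

The terms indexed by $(j,w')$ with $w'\ne w$ give mass $o(M)$ to $A$, by equation 4.14. The sum of all remaining terms is $\Gamma_j(y_j)$ times a function of $(x,y_{-j})$. By equation 4.14, that function gives mass $O(\pi(w))$ to $\{y_{-j}\in U_w\}$: the copies give $O(\pi(w))$, and each block other than $j$ gives $O(\pi(w)/n)$. The factor $\Gamma_j$ contributes $o(1/n)$. Hence $\nu''(A)=o(M)$.

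The overlap of the new component, divided by $M$, is therefore at most

$$\phi\Big(\bigcup_mU_{jm}\Big)+\int u_j\phi+o(1).$$

This is less than $\omega$ for large $n$, because a compact subset of the open set $B_j$ has strictly smaller gaussian measure than $B_j$.

Finally, two copies with the same word retain their old total variation distance. Any other two components have a block in which their marginals are either $G_{jm}$ and $G_{jm'}$ with $m\ne m'$, or $G_{jm}$ and $\phi$. Their distance tends to one uniformly. The new design is valid. ∎

We also need three facts about gaussian quadratic polynomials.

**Lemma 5.** *Let $q$ have degree at most two in any number of standard gaussian variables, with $\mathbb Eq^2=1$. Then:*

*(i) $\Pr\{|q|\le t\}\le C_0\sqrt t$ for all $t>0$, where $C_0$ is an absolute constant.*

*(ii) $(\mathbb E|q|)^2\ge1/4.44$.*

*(iii) $q^\downarrow(t)\le1+\sqrt{2\log(2/t)}+\sqrt2\log(2/t)$.*

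Part (i) is the degree-two case of the inequality of Carbery and Wright (2001). The other parts are proved in the appendix.

## 5 Proofs of the Theorems

**Proof of Theorem 1.** We begin with the upper bound. We predict $Q$ from $X$ by a clipped score, a device familiar from robust estimation (Huber, 1964).

Suppose that $\Omega(\Theta)\le\omega$. The sets $D_i=\{h_i>1/2\}$ are disjoint, and

$$\Omega_i=a_i+b_i,\qquad a_i=p_i(D_i^c),\qquad b_i=\frac1{\alpha_i}\sum_{j\ne i}\alpha_jp_j(D_i).$$

Write the admissible scores as $A_iq_i$, with $A_i\ge0$ and $\int q_i^2p_i=1$. In standardized coordinates, $q_i\in\mathcal Q$. Given $\kappa>0$ and numbers $c_i\ge0$, define

$$g=A_i\operatorname{sign}(q_i)\min(|q_i|,c_i)\ \text{ on }D_i,\qquad g=0\ \text{ outside }\bigcup_iD_i.$$

If $Z=i$ and $X\in D_i$, then $(Q-g)^2=A_i^2(|q_i|-c_i)_+^2$. If $Z=i$ and $X\notin D_i$, we use

$$(Q-g)^2\le(1+\kappa)A_i^2q_i^2+(1+1/\kappa)g^2,$$

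together with $g^2\le A_j^2c_j^2$ on $D_j$. Summing gives

$$\mathbb E(Q-g)^2\le\sum_i\alpha_iA_i^2\Big\{(1+\kappa)\int_{D_i^c}q_i^2p_i+\int_{D_i}(|q_i|-c_i)_+^2p_i+\Big(1+\frac1\kappa\Big)c_i^2b_i\Big\}. \tag{5.1}$$

The function $\chi(t)=(1+\kappa)t^2-(t-c)_+^2$ increases on $t\ge0$. Thus, for given $a_i$, the sum of the first two terms in braces is largest when $D_i^c$ carries the largest values of $|q_i|$. Since $b_i\le\omega-a_i$, the expression in braces is at most $f(q_i,a_i,\kappa,c_i)$.

Moreover, $\partial f/\partial a=\chi(q^\downarrow(a))-(1+1/\kappa)c^2$ is nonincreasing in $a$. Hence $f$ and $\inf_cf$ are concave on $0\le a\le\omega$. In particular, the endpoint values of $\inf_cf$ do not exceed its supremum over $(0,\omega)$.

We have $\mathbb E\operatorname{Var}(Q|X)\le\mathbb E(Q-g)^2$ and $\mathbb EQ^2=\sum_i\alpha_iA_i^2$. Optimizing each $c_i$, and then $\kappa$, lemma 1 gives $r(\Theta)\le R(\omega)$.

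For the lower bound, fix $\rho<R(\omega)$. Take the patterns of lemma 3, indexed by $t$ and with probabilities $\theta_t$. Start with the design on $\mathbb R$ that has no components and the two placeholders $(\phi,1)$ and $(\phi,-1)$. It is valid, with $W_c=0$, $W_p=2$, and $I=0$.

In one round, we split every placeholder into pieces with mass fractions $\theta_t\tau_t/\bar\tau$, assign pattern $t$ to the $t$th piece, and apply lemma 4. Up to arbitrarily small errors, the result satisfies

$$W_c'=W_c+\frac{W_p}{\bar\tau},\qquad W_p'=\frac{\bar\sigma}{\bar\tau}W_p,\qquad I'\le I+\bar\iota\,\frac{W_p}{\bar\tau}. \tag{5.2}$$

Perform $L$ rounds. In the last round, replace every $u$ by zero. The modified patterns have the same $\tau$ and have $\iota\le1$, and they leave no placeholders.

Put $W_k=(2/\bar\tau)(\bar\sigma/\bar\tau)^{k-1}$. For fixed $L$, and up to arbitrarily small errors, the final design satisfies

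$$W=\sum_{k=1}^LW_k,\qquad I\le\bar\iota\sum_{k=1}^{L-1}W_k+W_L.$$

Since $\bar\sigma<\bar\tau$, the $W_k$ are nonincreasing. We can therefore arrange $I/W\le\bar\iota+2/L$, which is less than $1-\rho$ for large $L$.

Dividing all masses by their sum turns the design into a gaussian mixture $\Theta$ and leaves $I/W$ unchanged. Its covariances are diagonal. By validity, $\Omega(\Theta)<\omega$ and all pairwise distances exceed $1-\eta$. Lemma 1 gives $r(\Theta)\ge1-I/W>\rho$. ∎

**Proof of Theorem 2.** We abbreviate $\tau_q(a)$ and $\mu_q(a)$ to $\tau$ and $\mu$, and begin with part (ii).

For weight EM, equation 3.6 minimizes $a+(1-a)^2/a$, which gives $2\sqrt2-2$ at $a=1/\sqrt2$. For mean EM, the substitution $a=2\Phi(-t)$ gives the stated formula, whose minimum is near $t=1.02$.

For full EM, we use $a\tau\ge(\int_0^aq^\downarrow)^2$, $\tau\le1$, and lemma 5(ii):

$$a+\frac{\mu^2}\tau\ge\frac{(\int_0^aq^\downarrow)^2+\mu^2}{\tau}\ge\frac{(\mathbb E|q|)^2}2\ge\frac1{8.88}>0.112.$$

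For the opposite bound, take $q$ proportional to $z^2-1/4$ in one variable, and $a=\Pr\{|z|>3/2\}<0.1337$. Direct integration gives

$$\int_{|z|\le3/2}|z^2-\tfrac14|\,\phi<0.3911,\qquad \int_{|z|>3/2}(z^2-\tfrac14)^2\phi>2.187.$$

The ratio $\mu^2/\tau$ does not depend on the normalization of $q$. Thus $\omega_c<0.1337+0.3911^2/2.187<0.204$.

We turn to the left inequality in part (i). Since $R\le1$ by theorem 1, we may assume $\Delta=\omega_c-\omega>0$. Take $\kappa=\Delta/4$. Given $q$ and $a\in(0,\omega)$, put $b=\omega-a$, $s=\mu/(b+\Delta)$, and $c=\kappa s$. The definition of $\omega_c$ gives $\tau\le s^2(b+\Delta)$. Using $(t-c)_+^2\le(t-c)^2$, we obtain

$$f\le1+\kappa(\tau+s^2b-2s\mu)+2\kappa^2s^2\le1-\kappa\Delta s^2+2\kappa^2s^2=1-\frac{\Delta^2s^2}8.$$

Since $\omega_c\le2\sqrt2-2$ in all three versions,

$$\mathbb E|q|\le\mu+\sqrt{a\tau}\le s\Big(\omega_c-a+\sqrt{a(\omega_c-a)}\Big)\le s\,\frac{1+\sqrt2}2\,\omega_c\le s.$$

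Lemma 5(ii) gives $s^2\ge2/9$, so $R(\omega)\le1-\Delta^2/36$.

For the right inequality, note that for all $\kappa>0$ and $b=\omega-a>0$,

$$f\ge(\sqrt\tau+c\sqrt b)^2+\int_a^1(q^\downarrow-c)_+^2dt. \tag{5.3}$$

Since $(t-c)_+^2\ge t^2-2ct$ for $t\ge0$, the right side is at least $1-2c(\mu-\sqrt{\tau b})+c^2b$. Minimizing over $c$ gives

$$1-R(\omega)\le(\mu-\sqrt{\tau b})_+^2/b. \tag{5.4}$$

Choose $(q,a)$ such that $b_0=\mu^2/\tau$ satisfies $a+b_0\le\omega_c+\varepsilon$. For small $\varepsilon$, we have $a\le0.9$. Lemma 5(i) then gives $b_0\ge\mu^2\ge b_*$, for an absolute constant $b_*>0$.

If $\omega>\omega_c-b_*/4$ and $\varepsilon<b_*/4$, then $b=\omega-a\ge b_*/2$, and

$$(\mu-\sqrt{\tau b})_+=\sqrt\tau\,(\sqrt{b_0}-\sqrt b)_+\le(\omega_c+\varepsilon-\omega)_+/\sqrt{b_*}.$$

Letting $\varepsilon\to0$ in equation 5.4 yields $1-R(\omega)\le2(\omega_c-\omega)_+^2/b_*^2$. For the remaining values of $\omega$, the trivial bound $1-R\le1$ suffices, with $C=16/b_*^2$.

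For part (iii), take $\kappa=1$ and $c=q^\downarrow(\omega)$. Since $(t-c)^2+2c^2\le2t^2$ for $t\ge c$, we get $f\le2\tau_q(\omega)$. Hence $R(\omega)\le2\sup_q\tau_q(\omega)$. This gives the three asymptotic upper bounds, using lemma 5(iii) for full EM.

For the lower bounds, take $q=1$, $q=z$, and $q=(z^2-1)/\sqrt2$, respectively. Then $q^\downarrow(\omega)^2$ is asymptotic to $1$, $2\log(1/\omega)$, and $2\log^2(1/\omega)$. In each case, $q^\downarrow(A\omega)/q^\downarrow(\omega)\to1$ for fixed $A>1$. Equation 5.3 with $a=\omega/2$ gives

$$f\ge\frac\omega2(q^\downarrow(\omega)+c)^2+(A-1)\omega\,(q^\downarrow(A\omega)-c)_+^2.$$

Consequently,

$$\liminf_{\omega\to0}\frac{R(\omega)}{\omega\, q^\downarrow(\omega)^2}\ge\min_{t\ge0}\Big\{\frac{(1+t)^2}2+(A-1)(1-t)_+^2\Big\}.$$

The right side tends to 2 as $A\to\infty$. ∎

**Proof of Theorem 3.** By lemma 1, it suffices to treat full EM. Suppose that a sequence of $K$-component mixtures with $\Omega\le\omega$ has admissible scores with $I/W\to0$. We pass to subsequences freely.

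Relabel so that component 1 has the largest energy. Change coordinates so that $p_1=\phi$, and rescale the scores so that $\mathbb Eq_1^2=1$, where expectations are now under $\phi$. The functions $\ell_j=\log(\alpha_jp_j/(\alpha_1p_1))$ are polynomials of degree at most two, and

$$\mathbb E[e^{\ell_j}q_j^2]\le1,\qquad \mathbb E\,\frac{(\sum_je^{\ell_j}q_j)^2}{\sum_je^{\ell_j}}\le K\,\frac IW\to0. \tag{5.5}$$

On $D_1=\{h_1>1/2\}$, which has probability at least $1-\omega$, the denominator is less than 2.

We may assume that $\mathbb E\ell_j^2$ is bounded for $j$ in a set $T$ containing 1, and tends to infinity for $j\notin T$. If $j\notin T$, lemma 5(i) shows that $|\ell_j|\to\infty$ in probability. Since $\ell_j<0$ on $D_1$, we have $\mathbb E[e^{\ell_j}1_{D_1}]\to0$. The Cauchy-Schwarz inequality then gives $\mathbb E[e^{\ell_j}|q_j|1_{D_1}]\to0$. Therefore

$$1_{D_1}\sum_{j\in T}e^{\ell_j}q_j\to0\quad\text{in probability}. \tag{5.6}$$

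For $j\in T$, the sequence $\ell_j$ is tight, so equation 5.5 makes $q_j$ tight. By lemma 5(i), $\mathbb Eq_j^2$ is bounded.

For $j\ne1$, the quantity

$$\operatorname{Var}\ell_j=\tfrac12\|\mathrm{Id}-\Sigma_j^{-1}\|_F^2+\|\Sigma_j^{-1}m_j\|^2$$

is bounded away from zero. Otherwise, along a subsequence, the Kullback-Leibler divergence between $p_1$ and $p_j$ would tend to zero, and so would their total variation distance. The lighter of the two components would then have overlap tending to one.

We now remove the dimension by restricting to a random ellipse. Let $z',z''$ be independent standard gaussian vectors, and put $z(\theta)=z'\cos\theta+z''\sin\theta$. Each $z(\theta)$ is standard gaussian. For $j\in T$, the functions $\ell_j(z(\theta))$ and $q_j(z(\theta))$ are trigonometric polynomials of degree at most two. By Parseval's identity, their coefficients have bounded second moments. We may thus assume that they converge jointly in distribution to random trigonometric polynomials $L_j$ and $Q_j$, with $L_1=0$.

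Lemma 5(i), applied to $q_1(z')$ and to $\ell_j(z')-\ell_j(z'')$, shows that almost surely $Q_1\not\equiv0$ and $L_j$ is nonconstant for every $j\in T\setminus\{1\}$.

For an independent uniform angle $\theta$, equation 5.6 and the portmanteau theorem give

$$\Pr\Big\{\sum_{j\in T}e^{L_j(\theta)}Q_j(\theta)=0\Big\}\ge1-\omega>0.$$

With positive probability, this analytic function of $\theta$ vanishes on a set of positive measure, and hence vanishes identically.

However, exponentials of trigonometric polynomials with pairwise nonconstant differences are linearly independent over the rational functions of $e^{\mathrm i\theta}$. To recall the classical argument, take a shortest nontrivial relation, divide by one of its summands, and differentiate. The resulting relation is shorter, so each of its summands is zero. Then some $e^{L-L'}$ is rational in $e^{\mathrm i\theta}$. This is impossible, since the exponential of a nonconstant Laurent polynomial has an essential singularity at zero or infinity.

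Collect the summands whose exponents differ by constants. The summand with $j=1$ stands alone, so independence forces $Q_1\equiv0$. This is a contradiction. ∎

## 6 Conclusions

We have determined exactly how far a bound on the overlap controls the asymptotic convergence rate of EM for gaussian mixtures. Below a critical overlap, it guarantees a rate bounded away from one, regardless of the size and geometry of the mixture. At and above that value, it gives no guarantee that is uniform in the number of components. The obstruction is a cascade in which the tails of each generation of components cancel perturbations of the cores of the preceding one.

The results concern the local rate in the large-sample limit. Our extremal mixtures are very large, and we have not estimated the smallest number of components needed for a given slowdown. Nor have we determined the worst-case rate in a fixed dimension. Finally, equation 3.6 characterizes the critical overlap of full EM exactly, but we have only bounded its numerical value. Evaluating it requires finding the extremal gaussian quadratic polynomial.

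## Appendix

**Proof of Lemma 5(ii) and (iii).** After a rotation,

$$q=q_0+\sum_j\big(\lambda_j(z_j^2-1)+b_jz_j\big),\qquad V=\operatorname{Var}q=\sum_j(2\lambda_j^2+b_j^2)=1-q_0^2.$$

Using $e^{-x/4}\le(1+x)^{-1/4}$ for $x\ge0$, we obtain

$$\begin{aligned}|\mathbb Ee^{\mathrm itq}|&=\prod_j(1+4\lambda_j^2t^2)^{-1/4}\exp\Big(-\frac{b_j^2t^2}{2(1+4\lambda_j^2t^2)}\Big)\\
&\le\prod_j(1+4\lambda_j^2t^2+2b_j^2t^2)^{-1/4}\le(1+2Vt^2)^{-1/4}.\end{aligned}$$

Since $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}dt$,

$$\mathbb E|q|\ge\frac2\pi\int_0^\infty\frac{1-(1+2Vt^2)^{-1/4}}{t^2}\,dt=\frac{\Gamma(3/4)}{\sqrt{2\pi}\,\Gamma(5/4)}\sqrt V\ge0.5393\sqrt V.$$

Thus $V\le3.44(\mathbb E|q|)^2$. Adding $q_0^2\le(\mathbb E|q|)^2$ proves part (ii).

For part (iii), note that $2|\lambda_j|\le\sqrt2$. For $|t|<1/\sqrt2$,

$$\log\mathbb Ee^{t(q-q_0)}=\sum_j\Big(-t\lambda_j-\tfrac12\log(1-2t\lambda_j)+\frac{t^2b_j^2}{2(1-2t\lambda_j)}\Big)\le\frac{t^2}{2(1-\sqrt2|t|)}.$$

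The Chernoff bound for such variables (Boucheron, Lugosi, & Massart, 2013, section 2.4) gives

$$\Pr\{|q-q_0|>\sqrt{2x}+\sqrt2\,x\}\le2e^{-x}.$$

Since $|q_0|\le1$, the claim follows. ∎

**Proof of Equation 3.5.** For weight EM and mean EM, $q^\downarrow$ does not depend on $q\in\mathcal Q$. The function $\inf_cf$ is concave in $a\in[0,\omega]$, as shown in section 5, so its supremum is unchanged by including the endpoints. It is upper semicontinuous in $a$, being an infimum of continuous functions. Since $f$ is jointly convex in $(\kappa,c)$, the function $\inf_cf$ is also convex and continuous in $\kappa>0$.

Under these conditions, the minimax theorem of Sion (1958) allows us to interchange $\inf_\kappa$ with the maximum over the compact interval $[0,\omega]$. It remains to use

$$\inf_{\kappa>0}\{(1+\kappa)\tau+(1+1/\kappa)c^2b\}=(\sqrt\tau+c\sqrt b)^2.\qquad∎$$
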